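# Convergent Logic Programs: Constant Delay and the Limits of Productivity Checking in Horn Clause Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komendantskaya, Johann and Schmidt distinguish two notions of productivity for logic programs. A program is *SLD-productive* if its infinite fair derivations all compute infinite ground terms, and *observationally productive* if resolution by matching alone terminates. They find no finite observability in the first notion, and ask whether the second is an effective precondition for reasoning about computations at infinity.

Call a program *convergent* if every successful or infinite fair derivation, from every atomic query, has a ground limit. We prove that convergent programs work with constant delay: unless the derivation fails, each further symbol along a branch of the answer can be obtained in a bounded number of resolution steps. Convergence is semi-decidable, and is equivalent to syntactic guardedness of a finite unfolding once useless clauses are deleted. It follows that SLD-productivity is semi-decidable for observationally productive programs that have no existential variables and whose successful derivations have ground answers.

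We then prove matching lower bounds. On that class the problem is $\Sigma^0_1$-complete, already for one clause with two body atoms. It becomes $\Pi^0_2$-complete if any one of the three hypotheses is dropped, or if it is asked of a single query. Finally, observationally productive programs generate every computable bit stream without ever showing a wrong bit, whereas convergent programs can do this only for streams in $\mathrm{NP}\cap\mathrm{coNP}$, with indices written in unary.

## 1 Introduction

### 1.1 Two Notions of Productivity

An infinite SLD-derivation is useful when its partial answers approach an infinite object. This idea is formalised by *computations at infinity* [vEN85, Llo87].

**Example 1.1.** The program $P_1$ is

$$\mathtt{nat(0)}\gets\qquad\qquad \mathtt{nat(s(X))}\gets\mathtt{nat(X)}$$

Each of its infinite derivations converges to $\mathtt{nat(s(s(\dots)))}$.

Komendantskaya, Johann and Schmidt [KJS15] call a program *SLD-productive*, or globally productive, if every infinite fair derivation converges to an infinite ground term. They also introduce a notion that does not mention limits. A program is *observationally productive* if resolution terminates whenever unification is restricted to matching. This property underlies their structural resolution, but it does not imply SLD-productivity.

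**Example 1.2.** The following one-clause programs are both observationally productive:

$$P_{\rm swap}:\ \mathtt{p(s(X),Y)}\gets\mathtt{p(Y,X)}\qquad\qquad P_{\rm same}:\ \mathtt{p([X,X|Y])}\gets\mathtt{p([X|Y])}$$

The first is SLD-productive. The second is not, since it builds an infinite list whose entries are never bound.

### 1.2 Is Global Productivity Finitely Observable?

The definition of SLD-productivity says that each symbol of the answer appears eventually, without saying when. In [KJS15] this is the reason for turning to observational productivity, and the paper asks whether that notion can be an effective precondition for reasoning about computations at infinity. We study a precise form of this question.

*Question: Given an observationally productive program, can SLD-productivity be established by a finite computation whenever it holds? If so, under which further hypotheses?*

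Known results suggest a negative answer. In term rewriting, productivity is $\Pi^0_2$-complete even for very simple stream specifications [EGH09]. In logic programming, the closest positive results are sufficient conditions [KJS17, KL17].

### 1.3 Constant Delay and Matching Lower Bounds

The answer is nevertheless positive under two further hypotheses, because SLD-productivity concerns *all* queries. We say that a program is *universal* if it has no existential variables, and that it *has ground answers* if its successful derivations all have ground answers. We call it *convergent* if its successful and infinite fair derivations all have ground limits. We establish the following results.

- Every convergent program produces its answers with constant delay. In particular this holds for every SLD-productive program with ground answers (Theorem 3.6 and Corollary 3.9).
- A program is convergent exactly when, after deleting useless clauses, some finite unfolding of it is syntactically guarded. Convergence is semi-decidable (Theorem 3.8 and Corollary 3.9).
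- Convergence is undecidable, and the delay has no computable bound, even for a single structurally corecursive clause (Theorem 4.1 and Corollary 4.2).
- Some streams are generated with sound partial answers by an observationally productive program, but by no convergent program (Corollary 5.3).

For SLD-productivity, the resulting classification is as follows.

| Observationally productive | Universal | Ground answers | Queries | Complexity |
|---|---|---|---|---|
| assumed | assumed | assumed | all | $\Sigma^0_1$-complete |
| not assumed | assumed | assumed | all | $\Pi^0_2$-complete |
| assumed | not assumed | assumed | all | $\Pi^0_2$-complete |
| assumed | assumed | not assumed | all | $\Pi^0_2$-complete |
| assumed | assumed | assumed | one, given | $\Pi^0_2$-complete |

### 1.4 Paper overview

Section 2 fixes the definitions. Section 3 proves the positive results, in a many-sorted form that also covers stream programs with data parameters. Section 4 proves the lower bounds for productivity checking, and Section 5 the limit on expressive power. Section 6 discusses related work. The Appendix lists the programs used.

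## 2 Preliminaries

### 2.1 Signatures, Terms, Clauses

We use a finite many-sorted signature in which some sorts are *observed*. We require that a function symbol with an argument of observed sort has a result of observed sort. For example, streams may be observed while the numbers stored in them are not. The *untyped* case, which is the setting of [KJS15], has a single sort, and that sort is observed.

Terms and atoms are well-sorted trees, and are finite unless they are described as limits. Positions are words over $\mathbb N$, and the *depth* of a position is its length. The predicate of an atom is at position $\epsilon$, and $t|_\pi$ is the subterm of $t$ at $\pi$. A variable or a nonempty position is observed if its sort is. Every nonempty prefix of an observed position is therefore observed.

**Definition 2.1.** An atom is *$d$-defined* if it has no observed variable at depth $d$ or less.

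Instances of $d$-defined atoms are $d$-defined. Indeed, if $\sigma(A)$ has an observed variable at $\pi$, then $A$ has a variable at a nonempty prefix of $\pi$, and that variable is observed.

A program is a finite set of Horn clauses. It is *universal* if every variable in the body of a clause also occurs in its head.

### 2.2 Reductions and Skeletons

An *SLD-reduction* step unifies a selected atom with the head of a renamed clause, replaces that atom by the body, and applies the most general unifier (mgu). Unification includes the occurs check. A *rewriting* step is the special case in which the selected atom is an instance of the head.

The *partial answers* of a reduction for an atom $t$ are obtained by applying the successive mgus to $t$. A reduction *fails* if a selected atom unifies with no head. It is *successful* if it reaches the empty goal. An infinite reduction is *fair* if every atom that appears is eventually selected, possibly after instantiation. We call a reduction *exhaustive* if it is successful, or infinite and fair.

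To abstract from the order of steps we use skeletons, as in [DM93].

**Definition 2.2.** A *skeleton* for an atom $t$ is a prefix-closed set $S$ of words, called *nodes*, with a copy $C_v$ of a program clause at each node $v$. We require that $vi\in S$ only if $C_v$ has an $i$th body atom. The copies share no variables with each other or with $t$.

The *sites* of $S$ are $\epsilon$ and the words $vi$ such that $v\in S$ and $C_v$ has an $i$th body atom. We write $G_{vi}$ for that atom, $H_v$ for the head of $C_v$, and put $G_\epsilon=t$.

- $S$ is *consistent* if every finite set of the equations $G_v=H_v$, $v\in S$, is unifiable. If $S$ is also finite, then $\theta_S$ is an mgu of all these equations, and $\theta_S(t)$ is the *answer* of $S$.
- $S$ is *full* if every site is a node.
- $S$ is *$n$-full at* a site $v$ if every site $vu$ with $|u|<n$ is a node.
- $S$ is an *$n$-skeleton* if it is $n$-full at $\epsilon$ and has no node of length $n$.

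An SLD-reduction solves the equations of a skeleton one at a time, parents before children. Its partial answers are thus the answers of finite consistent skeletons, up to renaming. Exhaustive reductions enumerate exactly the full consistent skeletons, and an $n$-skeleton represents $n$ *rounds* of breadth-first resolution. If $S\subseteq S'$ are finite and consistent, then $\theta_{S'}$ is an instance of $\theta_S$.

### 2.3 Productivity and Convergence

**Definition 2.3.** A program is

1. *observationally productive* if it has no infinite rewriting reduction;
2. *convergent* if, for every atom $t$, every exhaustive reduction for $t$ and every $d$, some partial answer is $d$-defined.

An untyped program

3. is *SLD-productive* if, for every atom $t$, the partial answers of every infinite fair reduction for $t$ converge to an infinite ground atom;
4. *has ground answers* if every successful reduction for an atom has a ground answer.

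Items 1 and 3 are from [KJS15], with fairness and groundness as in its Section 4. Limits are taken in the usual ultrametric on trees. In the untyped case, item 2 says exactly that every exhaustive reduction has a ground limit. Item 4 holds if the program has no facts. It also holds if every head variable of each clause occurs in the body.

**Lemma 2.4.** *Let $P$ be untyped. If $P$ is SLD-productive and has ground answers, then it is convergent. If $P$ is convergent, universal and observationally productive, then it is SLD-productive.*

*Proof.* The first claim is immediate. The second uses an idea of Komendantskaya and Li [KL17].

An infinite fair reduction of a convergent program has a ground limit. Suppose that this limit is finite. Then it is itself a partial answer, so $G_\epsilon$ becomes ground. If $G_v$ becomes ground, then by universality every $G_{vi}$ becomes ground, and is obtained from it by a rewriting step. By König's lemma the skeleton has an infinite branch. This branch gives an infinite rewriting reduction, a contradiction. ∎

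**Example 2.5.** The program $P_4$ of [KJS15] is $\mathtt{from(X,[X|Y])}\gets\mathtt{from(s(X),Y)}$. As an untyped program it is not convergent, because the query $\mathtt{from(X,Y)}$ leaves $\mathtt X$ unbound. It is convergent when streams are observed and numbers are not. The same is true of the Fibonacci program of [KJS15].

## 3 Finite Observability of Convergent Programs

Fix a program $P$. Let $c$ be the least positive integer that bounds the depth of all positions in the atoms of $P$. We show that control over the top $c+1$ levels of answers gives control over all levels.

### 3.1 Certificates

An atom is *most general* if its arguments are distinct variables.

**Definition 3.1.** For $n\ge1$, the *unfolding* $P^n$ has one clause for each most general atom $t$ and each consistent $n$-skeleton $S$ for $t$, up to renaming. The head of this clause is $\theta_S(t)$, and its body lists the atoms $\theta_S(G_w)$ for the sites $w$ of length $n$.

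A number $N\ge1$ is a *certificate* for $P$ if every head of $P^N$ is $(c+1)$-defined.

The program $P^N$ is finite and computable, so it is decidable whether $N$ is a certificate.

**Proposition 3.2.** *Every convergent program has a certificate.*

*Proof.* Call a consistent $n$-skeleton for a most general atom *bad* if its answer is not $(c+1)$-defined. Truncating a bad skeleton to fewer rounds gives a bad skeleton. For each $n$ there are only finitely many of them, up to renaming.

If there is no certificate, then bad skeletons exist for all $n$. König's lemma gives a full consistent skeleton, possibly finite, all of whose truncations are bad. Its breadth-first enumeration is an exhaustive reduction with no $(c+1)$-defined partial answer. ∎

The same argument gives, for each $d$, some number of rounds that suffices for depth $d$. It does not say how that number grows with $d$.

### 3.2 Constant Delay

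We use a standard property of unification: an mgu introduces no function symbols of its own.

**Lemma 3.3.** *Let $\mu$ be an mgu of a finite set $E$ of equations, and let $B$ be a side of an equation in $E$. Every non-variable subterm of $\mu(B)$ is $\mu(s)$ for some non-variable subterm $s$ of a side of an equation in $E$.*

*Proof.* Mgus are unique up to renaming, so it suffices to show that the claim is an invariant of Robinson's algorithm. It holds for the identity substitution.

A step replaces $\sigma$ by $\sigma'=\{Y\mapsto r\}\sigma$, where $r$ is a subterm of $\sigma(B')$ for some side $B'$, and $Y$ does not occur in $r$. A non-variable subterm of $\sigma'(B)$ is of one of two kinds.

- It is the image of a non-variable subterm $\sigma(s)$ of $\sigma(B)$. Then it equals $\sigma'(s)$.
- It is a non-variable subterm of $r$. Then it has the form $\sigma(s)$, which equals $\sigma'(s)$ because it does not contain $Y$. ∎

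The next notion lets us treat a deep position of the answer as a shallow position of some subgoal.

**Definition 3.4.** Let $S$ be a finite consistent skeleton for $t$. A position $\pi$ of $\theta_S(t)$ is *anchored at* a site $v$ if $\theta_S(t)|_\pi$ is not a variable and

$$\theta_S(t)|_\pi=\theta_S(G_v)|_\rho\quad\text{for some }\rho\text{ with }|\rho|\le c.$$

The position $\epsilon$ is anchored at the site $\epsilon$. An anchor remains an anchor when $S$ is extended.

**Lemma 3.5.** *Let $N$ be a certificate, and let $S$ be a finite consistent skeleton for $t$. Suppose that $\pi$ is anchored at $v$, that $S$ is $N$-full at $v$, and that $\pi i$ is an observed position of $\theta_S(t)$. Then $\pi i$ is anchored at a node $vu$ with $|u|<N$.*

*Proof.* Write $\theta=\theta_S$ and take $\rho$ as in Definition 3.4. Then $\rho i$ is an observed position of $\theta(G_v)$, of depth at most $c+1$.

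Let $W$ be the set of nodes $vu$ with $|u|<N$. Let $t_0$ be a most general atom with the predicate of $G_v$ and with fresh variables. Extend $\theta$ so that $\theta(t_0)=\theta(G_v)$. Then $\theta$ unifies

$$E=\{t_0=H_v\}\ \cup\ \{G_w=H_w : w\in W,\ w\ne v\}.$$

Let $\mu$ be an mgu of $E$, and write $\theta=\delta\mu$. The set $E$ consists of the equations of an $N$-skeleton for $t_0$. Hence $A=\mu(t_0)$ is a head of $P^N$, and so is $(c+1)$-defined.

We have $\delta(A)=\theta(G_v)$, and $A$ has no variable at a prefix of $\rho i$. Therefore $A|_{\rho i}$ exists and is not a variable. By Lemma 3.3 it equals $\mu(s)$ for a non-variable term $s$ occurring in $E$.

The arguments of $t_0$ are variables, so $s=B|_{\rho'}$, where $B$ is $H_w$ with $w\in W$, or $G_w$ with $w\in W\setminus\{v\}$. In both cases $B$ is a renamed atom of $P$, so $|\rho'|\le c$. In both cases $\theta(B)=\theta(G_w)$. Applying $\delta$ gives

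$$\theta(t)|_{\pi i}=\theta(G_v)|_{\rho i}=\delta(A|_{\rho i})=\theta(s)=\theta(G_w)|_{\rho'},$$

and $\theta(s)$ is not a variable. ∎

**Theorem 3.6.** *Let $N$ be a certificate for $P$. Let $b\ge1$ bound the lengths of its clause bodies, and put $K=1+b+\dots+b^{N-1}$. The following hold for every atom $t$.*

1. *(Linear rate.) The answer of every consistent $dN$-skeleton for $t$ is $d$-defined.*
2. *(Constant delay.) There is a rule for selecting atoms that reads a word $\pi$ letter by letter and makes at most $K$ resolution steps per letter. Whichever applicable clauses are used, either the reduction fails, or the partial answer obtained after reading $\pi$ has no observed variable at any prefix of $\pi$.*

*Proof.* (1) We show by induction on $j\le d$ that each observed position of depth $j$ is anchored at a site of length at most $jN$. The parent of such a position is $\epsilon$ or is observed, so it is anchored at a site $v$ with $|v|\le(j-1)N$. The skeleton is $N$-full at $v$, and Lemma 3.5 applies. Anchored positions do not carry variables, which proves the claim.

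(2) The rule maintains a site $v$ at which the word $\pi'$ read so far is anchored. Initially $v=\epsilon$. On reading $i$, it selects the unresolved atoms at sites $vu$ with $|u|<N$, shortest first, until the skeleton is $N$-full at $v$. There are at most $K$ such sites.

If $\pi'i$ is an observed position, Lemma 3.5 supplies the next anchor. Otherwise, since the symbol at $\pi'$ is fixed, neither $\pi'i$ nor any extension of it is an observed position of any later partial answer. No further steps are then needed. ∎

The constants $N$ and $K$ do not depend on the query.

### 3.3 Completeness of Guardedness

**Definition 3.7.** A clause is *guarded* if, whenever an observed variable occurs in its head at depth $d$, it also occurs in some body atom at depth less than $d$. A program is guarded if all its clauses are. A clause is *useless* if it is at the root of no full consistent skeleton.

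Instances of guarded clauses are guarded. The part of a full consistent skeleton below a node $v$ is a full consistent skeleton for $G_v$. Useless clauses therefore occur in no exhaustive reduction.

For example, $P_1$ is guarded, and so is $P_4$ when only streams are observed. The program $P_{\rm swap}$ is not guarded, but its unfolding $P_{\rm swap}^2$ is the guarded clause $\mathtt{p(s(X),s(Y))}\gets\mathtt{p(X,Y)}$.

**Theorem 3.8.** *The following are equivalent.*

1. *$P$ is convergent.*
2. *$P$ has a certificate.*
3. *There are a program $Q$, obtained from $P$ by deleting useless clauses, and an $n\ge1$ such that $Q^n$ is guarded.*

*Proof.* Proposition 3.2 and Theorem 3.6(1) show that (1) and (2) are equivalent.

(2) ⇒ (3). Let $N$ be a certificate. Let $Q$ consist of the clauses at the roots of consistent $N$-skeletons for most general atoms. All other clauses are useless.

Every observed head variable $Y$ of a clause in $Q$ occurs in its body. Otherwise $Y$ would occur only in the root equation of the corresponding $N$-skeleton. It would then remain a variable, at depth at most $c$, in a head of $P^N$.

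Put $n=N(cN+1)$. Consider a clause of $Q^n$, given by an $n$-skeleton for $t$ with mgu $\theta$. Suppose that an observed variable $X$ occurs at position $\pi$ of $\theta(t)$.

Starting with $v_0=\epsilon$, use Lemma 3.5 to find anchors $v_j$ for the prefixes of $\pi$ of length $j=1,2,\dots$, with $|v_j|\le jN$. The next step is available whenever $|v_j|\le n-N$. The position $\pi$ itself has no anchor, because it carries a variable. The process therefore stops at some $j<|\pi|$ with $|v_j|>n-N=cN^2$. It follows that $j>cN$, and that $X$ occurs in $\theta(G_{v_j})$ at depth at most $c+|\pi|-j$.

Now suppose that $X$ occurs at depth $e$ in $\theta(G_v)=\theta(H_v)$ for some node $v$. This occurrence lies in $\theta(Y)$ for an observed variable $Y$ of $H_v$. Since $Y$ occurs in some $G_{vi}$, the variable $X$ occurs in $\theta(G_{vi})$ at depth at most $e+c$.

At most $N-1$ such steps lead from $v_j$ to a site of length $n$. So $X$ occurs in the body of the unfolded clause at depth at most

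$$c+|\pi|-j+c(N-1)=|\pi|-j+cN<|\pi|.$$

(3) ⇒ (1). A full consistent skeleton for $t$ uses only clauses of $Q$. Let $\theta$ be the mgu of its first $dn$ rounds. For every site $v$ with $|v|\le(d-1)n$, the clause

$$\theta(G_v)\gets\big(\theta(G_{vu})\big)_{|u|=n}$$

is an instance of a clause of $Q^n$, and so is guarded. If $\theta(t)$ had an observed variable at depth at most $d$, then at most $d$ uses of guardedness would place a variable at depth $0$ of an atom. This is impossible, so $\theta(t)$ is $d$-defined. ∎

**Corollary 3.9.** *Convergence is semi-decidable. Every untyped SLD-productive program with ground answers has linear rate and constant delay. Among untyped programs that are observationally productive, universal and have ground answers, SLD-productivity is semi-decidable.*

*Proof.* Test $N=1,2,\dots$ for being a certificate, and apply Theorems 3.6 and 3.8 and Lemma 2.4. ∎

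## 4 Lower Bounds for Productivity Checking

All programs in this section are untyped. A property is $\Sigma^0_1$-complete *on a class* of programs if it agrees there with a $\Sigma^0_1$ set, and the hardness reduction produces only programs in the class. The same convention applies to $\Pi^0_2$.

### 4.1 One Clause Is Enough

We first show that the semi-decision procedure of Corollary 3.9 cannot be turned into a decision procedure. The construction uses no choice between clauses, and its query $\mathtt{p(X)}$ never fails.

**Theorem 4.1.** *From a Turing machine $M$ one can compute terms $L,A,B$ over a constant $\mathtt 0$ and a ternary symbol $\mathtt f$ such that the one-clause program*

$$C_M:\qquad \mathtt p(\mathtt f(L,A,B))\gets\mathtt p(A),\ \mathtt p(B)$$

*has the following properties.*

1. *No reduction for $\mathtt{p(X)}$ fails.*
2. *If $M$ halts on the blank tape, then $C_M$ is convergent and SLD-productive.*
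3. *Otherwise no partial answer for $\mathtt{p(X)}$ is $2$-defined, and $C_M$ has neither property.*

Every clause of this form is universal and observationally productive. It has ground answers because it has no successful reductions.

*Proof.* **Step 1: words.** We use Post's encoding of machines by word relations [Pos47]. Let $M$ be deterministic, with a one-way infinite tape and initial state $q_0$. Halting means entering the state $h$, which has no transitions.

A *configuration* is a word $\langle xqy\rangle$, where the brackets are letters, $q$ is a state, and $x,y$ are words over the tape alphabet. The tape holds $xy$ followed by blanks $\square$, and the head is on the cell after $x$. The *rules* are the following pairs of words of equal length, where $\gamma$ ranges over tape symbols:

- $(q\alpha,\ \alpha'q')$, if in state $q$ on symbol $\alpha$ the machine writes $\alpha'$, enters $q'$ and moves right;
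- $(\gamma q\alpha,\ q'\gamma\alpha')$, if it does the same but moves left;
- $(h\gamma,\ \gamma h)$.

The two *suffix pairs* relate $\epsilon$ to $\langle q_0\rangle$, and $\rangle$ to $\square\rangle$. The *final word* is $h\rangle$.

If $M$ halts, there is a chain of words

$$\epsilon=z_0,\ z_1,\ \dots,\ z_r\tag{$*$}$$

in which each step applies a rule to a factor or a suffix pair to a suffix, and $z_r$ ends with the final word. To obtain it, create $\langle q_0\rangle$, insert enough blanks, run $M$, and move $h$ to the right end.

Call a set $\Lambda$ of words *closed* if, for all words $w$ and $z$:

- (L1) $wxz\in\Lambda\iff wyz\in\Lambda$ for each rule $(x,y)$;
- (L2) $wx\in\Lambda\iff wy\in\Lambda$ for each suffix pair $(x,y)$;
- (L3) no member of $\Lambda$ ends with the final word.

If $M$ does not halt, then some closed set contains $\epsilon$. Take all concatenations, including the empty one, of configurations from which $M$ never reaches $h$. Rules act within one configuration. By determinism they preserve, in both directions, whether $h$ is reached, which gives (L1). Condition (L2) holds because $\langle q_0\rangle$ is such a configuration and trailing blanks are irrelevant. Condition (L3) is clear.

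**Step 2: two letters.** Number the letters $1,\dots,m$, and encode letter $i$ as $\mathsf{aab}^i\mathsf{ab}^{m+1-i}$. The code words have equal length. In a concatenation of code words, $\mathsf{aa}$ occurs only where a code word begins. Every occurrence of an encoded nonempty word in an encoded word is therefore aligned with the code words.

Hence the encoding of a closed set satisfies (L1)–(L3) for the encoded relations and for *all* $w,z\in\{\mathsf a,\mathsf b\}^*$. From now on the rules, suffix pairs, final word and chain $(*)$ are the encoded ones.

**Step 3: the clause.** For $u=\mathtt f(l,u',u'')$ write $\mathrm{lab}(u)=l$, $u^{\mathsf a}=u'$ and $u^{\mathsf b}=u''$. Define $u^w$ for a word $w$ by iteration.

Let $k$ exceed the lengths of the final word and of all words in the rules and suffix pairs. Let $T_0$ be the most general term such that $T_0^w$ has root $\mathtt f$ whenever $|w|<k$. Obtain $T$ from $T_0$ by applying an mgu of the equations

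$$\begin{aligned}
T_0^x&=T_0^y&&\text{for each rule }(x,y),\\
\mathrm{lab}(T_0^x)&=\mathrm{lab}(T_0^y)&&\text{for each suffix pair }(x,y),\\
\mathrm{lab}(T_0^x)&=\mathtt 0&&\text{for the final word }x.
\end{aligned}$$

Rules preserve length, so setting all variables to $\mathtt 0$ solves these equations, and the mgu exists. The instances of $T$ are exactly the instances of $T_0$ that satisfy the equations. Let $C_M$ be

$$\mathtt p(T)\gets\mathtt p(T^{\mathsf a}),\ \mathtt p(T^{\mathsf b}).$$

**Step 4: correctness.** For each $n$ there is just one $n$-skeleton for $\mathtt{p(X)}$. Call $u$ an *$n$-solution* if $u^w$ is an instance of $T$ for all $|w|<n$. The copies of the clause have disjoint variables, so the $n$-solutions are exactly the values of $\mathtt X$ under unifiers of the equations of this skeleton.

Given a closed set $\Lambda$ and a variable $\mathtt Z$, define a term $u$ as follows:

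- for $|w|<n+k$, the term $u^w$ has root $\mathtt f$, and its label is $\mathtt Z$ if $w\in\Lambda$ and $\mathtt 0$ otherwise;
- for $|w|=n+k$, we put $u^w=\mathtt 0$.

Since rules preserve length, (L1)–(L3) make $u$ an $n$-solution.

The empty set is closed, so every skeleton for $\mathtt{p(X)}$ is consistent. This proves (1).

If $M$ does not halt, choose $\Lambda$ with $\epsilon\in\Lambda$. Then the answer after $n$ rounds has the instance $\mathtt p(u)$, in which $\mathtt Z$ occurs at depth $2$. So that answer is not $2$-defined, which proves (3).

If $M$ halts, let $\ell$ be the greatest length of a word in $(*)$. Let $u$ be any $n$-solution, and let $|w|+\ell<n$. A step of $(*)$ replaces $z'xz''$ by $z'yz''$, with $z''$ empty in the case of a suffix pair. Since $u^{wz'}$ is an instance of $T$, the step preserves the label. Thus

$$\mathrm{lab}(u^{w})=\mathrm{lab}(u^{wz_1})=\dots=\mathrm{lab}(u^{wz_r})=\mathtt 0.$$

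The answer after more than $d+\ell$ rounds is therefore $d$-defined. Taking $d=c+1$ gives a certificate, and (2) follows from Theorem 3.8 and Lemma 2.4. ∎

**Corollary 4.2.** *Convergence is $\Sigma^0_1$-complete. So is SLD-productivity on observationally productive universal programs with ground answers. No computable function of the size of the clause bounds, for all SLD-productive clauses $C_M$, the number of rounds needed to obtain a $2$-defined answer for $\mathtt{p(X)}$.*

*Proof.* Combine Corollary 3.9 and Theorem 4.1. A computable bound would decide the halting problem. ∎

### 4.2 Each Hypothesis Is Needed

**Theorem 4.3.** *SLD-productivity is $\Pi^0_2$-complete on each of the following classes:*

1. *observationally productive programs with ground answers;*
2. *observationally productive universal programs;*
3. *universal programs with ground answers.*

*Observational productivity is $\Pi^0_2$-complete, even on universal convergent programs.*

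*Proof.* **Upper bounds.** A program is observationally productive exactly when, for each atom, the finitely branching tree of its rewriting reductions is finite. This is a $\Pi^0_2$ condition.

For SLD-productivity, consider the following $\Pi^0_2$ condition. For all $t$ and $d$ there is an $n$ such that every consistent $n$-skeleton for $t$ with a site of length $n$ has an answer that is $d$-defined and has a position of depth $d$. This condition implies SLD-productivity. If it fails for some $t$ and $d$, the offending skeletons are closed under truncation. König's lemma then gives an infinite full consistent skeleton whose answers do not converge to an infinite ground atom.

**Register machines.** For hardness we reduce from the $\Pi^0_2$-complete problem of whether a deterministic register machine $M$ is *total*, that is, halts on every input [Rog67]. The machine starts in state $0$ with its input in the first register and zero in the others. Write $\underline n$ for the numeral $\mathtt s^n(\mathtt 0)$.

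Each instruction gives one or two *moves* $(i,\vec u)\to(j,\vec u')$. Here $i$ and $j$ are states, and $\vec u,\vec u'$ are the tuple $\vec{\mathtt R}$ of register variables, changed in one entry. That entry goes from $\mathtt R$ to $\mathtt{s(R)}$ for an increment, from $\mathtt{s(R)}$ to $\mathtt R$ for a decrement, and from $\mathtt 0$ to $\mathtt 0$ for a successful zero test. Halting states have no moves.

To *pad* a clause is to add $\mathtt{nat}(Y)$ to its body for every variable $Y$ of its head. A program consisting of $P_1$ and padded clauses for other predicates is convergent. Indeed, $d+1$ rounds bind every head variable of the root clause to a numeral or to a term $\mathtt s^d(\cdot)$.

Let $Q_M$ consist of $P_1$ and, for each move, the padded version of

$$\mathtt q_i(\mathtt{s(C)},\vec u)\gets\mathtt q_j(\mathtt C,\vec u').$$

This program is convergent, universal and observationally productive, so it is SLD-productive by Lemma 2.4. The atom $\mathtt q_0(\mathtt C,\underline n,\vec{\mathtt 0})$ has an exhaustive reduction exactly when $M$ diverges on $n$, and such a reduction is infinite.

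**Classes 1 and 2.** Let $A_M$ be $Q_M$ together with

$$\mathtt{g(N)}\gets\mathtt{nat(N)},\ \mathtt q_0(\mathtt C,\mathtt N,\vec{\mathtt 0}).$$

Let $B_M$ be $Q_M$ together with

$$\mathtt{g(N,X,C)}\gets\mathtt{r(N,X)},\ \mathtt q_0(\mathtt C,\mathtt N,\vec{\mathtt 0})\qquad \mathtt{r(0,X)}\gets\qquad \mathtt{r(s(N),s(X))}\gets\mathtt{r(N,X)}.$$

Both programs are observationally productive. In $A_M$ every head variable occurs in the body, so $A_M$ is in class 1. The program $B_M$ is universal, so it is in class 2.

Suppose that $M$ diverges on $n$. In $A_M$, the atom $\mathtt g(\underline n)$ has an infinite fair reduction with a finite limit. In $B_M$, the atom $\mathtt g(\underline n,\mathtt X,\mathtt C)$ has one whose limit is not ground. Neither program is SLD-productive.

Suppose that $M$ is total, and consider a full consistent skeleton for a $\mathtt g$-atom. The part below the first body atom is infinite. Otherwise it would bind $\mathtt N$ to a numeral, and the part below $\mathtt q_0$ could not be full and consistent. So $\mathtt N$, and in $B_M$ also $\mathtt X$, converge to $\mathtt s^\omega=\mathtt{s(s(\dots))}$. The variable $\mathtt C$ has a ground limit because $Q_M$ is convergent.

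Infinite reductions for $\mathtt r$-atoms converge to $\mathtt r(\mathtt s^\omega,\mathtt s^\omega)$, and the remaining predicates belong to $Q_M$. Both programs are therefore SLD-productive.

**Class 3 and observational productivity.** We use the familiar device of restarting a machine with a growing time limit. Let $R_M$ consist of $P_1$ and the padded versions of

$$\begin{aligned}
\mathtt q_i(\mathtt{s(C)},\mathtt D,\mathtt N,\vec u)&\gets\mathtt q_j(\mathtt C,\mathtt D,\mathtt N,\vec u')&&\text{for each move,}\\
\mathtt q_i(\mathtt 0,\mathtt D,\mathtt N,\vec{\mathtt R})&\gets\mathtt q_0(\mathtt D,\mathtt{s(D)},\mathtt N,\mathtt N,\vec{\mathtt 0})&&\text{for each non-halting state }i.
\end{aligned}$$

This program is universal and convergent, and in particular has ground answers.

If $M$ diverges on $n$, then the ground atom $\mathtt q_0(\mathtt 0,\mathtt 0,\underline n,\underline n,\vec{\mathtt 0})$ has an infinite fair reduction consisting of rewriting steps. So $R_M$ is neither observationally productive nor SLD-productive.

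Conversely, suppose that $R_M$ has an infinite rewriting reduction. By König's lemma there is an infinite chain of atoms, each produced by rewriting the previous one. These are $\mathtt q$-atoms, because chains of $\mathtt{nat}$-atoms are finite. In each argument, replace the subterm after the leading symbols $\mathtt s$ by $\mathtt 0$. The result is again such a chain, and all its arguments are numerals.

Each move decreases the first argument, so the chain has infinitely many restarts. The third argument is a fixed $\underline n$, and the second grows at each restart. Hence $M$ runs for arbitrarily many steps on $n$.

If $M$ is total, then $R_M$ is therefore observationally productive, and it is SLD-productive by Lemma 2.4. ∎

### 4.3 A Single Query Is Harder than All Queries

The last row of the table in Section 1.3 follows by combining two known constructions. One is the encoding of Conway functions by a binary clause, due to Devienne, Lebègue and Routier [DLR93]. The other concerns Fractran.

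A Fractran program is a finite list of positive fractions. It maps a positive integer $n$ to $F(n)$, the product of $n$ with the first fraction that gives an integer, and halts if there is none. Whether iteration of $F$ halts on every positive integer is $\Pi^0_2$-complete [EGH09, Theorem 2.2].

**Proposition 4.4.** *Whether all infinite fair reductions for a given atom converge to infinite ground atoms is $\Pi^0_2$-complete. This holds even for observationally productive universal programs consisting of one clause with one body atom.*

*Proof.* The upper bound is as in Theorem 4.3. For hardness, let $m$ be the product of the denominators of a Fractran program, and let $I$ be the set of $r\in\{1,\dots,m\}$ for which $F(r)$ is defined. The fraction used on $n$ depends only on $n$ modulo $m$. For $r\in I$ we thus have

$$F(mj+r)=e_rj+F(r),$$

where $e_r=mF(r)/r$ is an integer and $1\le F(r)\le e_r$.

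Let $Y_r$ be a variable if $r\in I$, and $\mathtt 0$ otherwise. For $r\in I$, let $W_r$ be a list with $e_r$ entries and tail $L_r$. Its entry number $F(r)$ is $Y_r$, and its other entries are fresh variables. Take the clause

$$\mathtt p\big([Y_1,\dots,Y_m|L_0],\,(W_r)_{r\in I}\big)\gets\mathtt p\big(L_0,\,(L_r)_{r\in I}\big)$$

and the query $\mathtt p(L,\dots,L)$.

The reduction expands $L$ into a list $[x_1,x_2,\dots]$. For each $n=mj+r$, step $j+1$ imposes $x_n=x_{F(n)}$ if $r\in I$, and $x_n=\mathtt 0$ otherwise. These equations are solvable, so the reduction is infinite.

If the Fractran program halts on $n$, then $x_n$ is eventually bound to $\mathtt 0$. On the other hand, all the equations are solved by assigning $\mathtt 0$ to the halting indices and one common variable to the others. So the limit is ground exactly when the Fractran program halts on every $n$. ∎

## 5 A Limit on Sound Observations

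One aim of [KJS15] is to observe finite parts of an infinite answer soundly. Constant delay restricts the answers for which a convergent program can achieve this. In this section streams are infinite lists of bits, and programs are untyped or, more generally, have bits and lists among their observed sorts.

**Definition 5.1.** A program *soundly generates* a stream $x=[x_0,x_1,\dots]$ if some infinite fair reduction for $\mathtt{out(X)}$ converges to $\mathtt{out}(x)$, and $\mathtt{out}(x)$ is an instance of every partial answer of every reduction for $\mathtt{out(X)}$.

The program may use any auxiliary symbols and may backtrack, provided that it never shows a wrong bit.

**Theorem 5.2.**

1. *Every computable stream is soundly generated by an observationally productive universal program without facts.*
2. *If a convergent program soundly generates $x$, then $\{1^n:x_n=1\}\in\mathrm{NP}\cap\mathrm{coNP}$, and $x_n$ is computable in time $2^{O(n)}$. If, in addition, no reduction for $\mathtt{out(X)}$ fails, then $x_n$ is computable in time polynomial in $n$.*

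*Proof.* (1) Let $M$ be a total register machine with two halting states $h_0,h_1$ that halts in $h_{x_n}$ on input $n$. Take the $\mathtt q$-clauses of $R_M$ without padding, and give them a last argument $\mathtt X$ that is passed on unchanged. Add

$$\begin{aligned}
\mathtt{out(X)}&\gets\mathtt q_0(\mathtt 0,\mathtt 0,\mathtt 0,\mathtt 0,\vec{\mathtt 0},\mathtt X),\\
\mathtt q_{h_\beta}(\mathtt C,\mathtt D,\mathtt N,\vec{\mathtt R},[\beta|\mathtt X])&\gets\mathtt q_0(\mathtt 0,\mathtt 0,\mathtt{s(N)},\mathtt{s(N)},\vec{\mathtt 0},\mathtt X)\qquad(\beta=0,1).
\end{aligned}$$

A rewriting reduction uses the output clauses finitely often, because they shorten the last argument. It is therefore finite, by the argument for $R_M$.

In the SLD-reduction for $\mathtt{out(X)}$, exactly one clause applies at each step. For each $n$ in turn, the time limit eventually suffices for $M$ to halt, and $x_n$ is produced.

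(2) The position $\pi_n$ of $x_n$ in $\mathtt{out}(x)$ has depth $n+2$. Apply the selection rule of Theorem 3.6(2) to $\pi_n$, taking clauses from the skeleton of a reduction that converges to $\mathtt{out}(x)$. This gives a consistent skeleton with at most $K(n+2)$ nodes whose answer has a bit at $\pi_n$. By soundness, *every* consistent skeleton whose answer has a bit at $\pi_n$ has the bit $x_n$ there.

A skeleton of this size is described by $O(n)$ bits. Its consistency, and the symbol at $\pi_n$, can be computed in polynomial time by unification on term graphs [PW78]. It is thus a witness for the value of $x_n$, whether that value is $0$ or $1$. Trying all such skeletons takes time $2^{O(n)}$.

If no reduction fails, run the selection rule once, using any applicable clause at each step. This takes $O(n)$ steps. Each new anchor is found among boundedly many candidates by comparing term graphs, so the total time is polynomial. ∎

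**Corollary 5.3.** *Some stream is soundly generated by an observationally productive universal program, but by no convergent program. In particular, it is soundly generated by no SLD-productive program with ground answers.*

*Proof.* By diagonalisation [HS65], there is a computable stream whose $n$th bit is not computable in time $2^{O(n)}$. Apply Theorem 5.2 and Lemma 2.4. ∎

## 6 Conclusions, Related Work, and Future Work

For programs with ground answers, SLD-productivity already implies finite observability, and does so with constant delay. Observational productivity and universality contribute something else: they ensure that the ground limit of an infinite fair reduction is infinite. Under all three hypotheses, SLD-productivity has finite certificates. Section 4 shows that none of the hypotheses can be dropped, and that certificates have no computable bound.

The closest work on productivity in logic programming follows [KJS15]. The checker of [KJS17] is a terminating, sound and incomplete test for observational productivity; that paper uses "semi-decide" in this sense. Its notion of guardedness concerns loops in rewriting trees and differs from Definition 3.7. Komendantskaya and Li [KL17] combine observational productivity and universality to obtain infinite answers. Corollary 3.9 adds a complete test for whether the limits are ground. Fu and Komendantskaya [FK17] make any program observationally productive by adding an argument that records proofs. By Corollary 5.3, no transformation into convergent programs can preserve sound generation of streams. Ancona and Dovier [AD15] establish computability limits for coinductive entailment, which is a different problem from productivity.

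In term rewriting, termination is $\Pi^0_2$-complete [EGSZ11], so the hardness of observational productivity is expected. Theorem 4.3 adds that it persists for convergent programs. Productivity of a given term under a computable strategy is also $\Pi^0_2$-complete [EGH09], in agreement with Proposition 4.4. The one-clause undecidability result of [DLR93] relies on a query with repeated variables. Theorem 4.1 concerns the most general query, and uses a second body atom instead.

Two ideas from elsewhere lie behind Section 3. The compactness argument of Proposition 3.2 is the one that makes mortality of Turing machines, shown undecidable by Hooper [Hoo66], semi-decidable. The passage from a pointwise property to a uniform rate is analogous to Reddy's theorem that positively expansive maps on compact metric spaces are expanding in a suitable metric [Red82]. Our proof uses neither result; the rate comes from Lemma 3.5.

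We leave two questions open. The first is whether convergence is decidable for a single clause with one body atom, where the methods of [Dev90] may apply. The second concerns predicates such as `append`, which leave variables in their answers and so are not convergent when lists are observed. Theorem 4.3 shows that allowing non-ground answers without restriction destroys semi-decidability. It would be useful to find a mode discipline that admits such predicates and retains finite certificates.

## Appendix: Programs Used in Sections 1–4

All entries refer to the untyped setting.

| Program | Defined in | Universal | Observationally productive | Convergent | SLD-productive |
|---|---|---|---|---|---|
| $P_1$, $P_{\rm swap}$ | Examples 1.1, 1.2 | yes | yes | yes | yes |
| $P_{\rm same}$, $P_4$ | Examples 1.2, 2.5 | yes | yes | no | no |
| $C_M$ | Theorem 4.1 | yes | yes | iff $M$ halts | iff $M$ halts |
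| $Q_M$ | Theorem 4.3 | yes | yes | yes | yes |
| $A_M$ | Theorem 4.3 | no | yes | yes | iff $M$ is total |
| $B_M$ | Theorem 4.3 | yes | yes | no | iff $M$ is total |
| $R_M$ | Theorem 4.3 | yes | iff $M$ is total | yes | iff $M$ is total |
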